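# On the Optimal Learning Rate Exponents of AdamW under Standard Width Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

At fixed training time, infinite-width theory requires Adam with He initialization and one global learning rate to use $\eta=O(1/n)$ at width $n$. Haas et al. (2025) measured optimal learning rates as large as $n^{-1/2}$, with an exponent that depends on depth and on whether normalization gains are trained. We derive exponents of this kind for the loss itself, by training for at least $C\log n$ steps with a fixed weight decay per step.

In nonlinear normalized residual networks of any depth, the optimal AdamW learning rate is $\Theta(n^{-1/2})$ with trainable gains and $\Theta(n^{-1})$ with frozen gains. At these rates, logit divergence is transient and the loss can be brought arbitrarily close to the Bayes risk. In leaky ReLU MLPs with $L$ hidden layers trained by sign descent, only learning rates of order $n^{-L/(L+1)}$ can beat the trivial predictor. These statements assume that each tensor skips its update with an arbitrarily small fixed probability. For unmodified AdamW in the normalized networks, we prove the same exponents among learning rates with bounded effective updates.

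## 1 Introduction

Many large networks are trained in *standard parameterization* (SP): He initialization and a single learning rate for all tensors. Haas et al. (2025) asked why SP tolerates much larger learning rates than infinite-width theory allows. For SGD, they showed that cross-entropy loss permits a regime of *controlled divergence*, in which logits grow with width while activations stay bounded.

Two parts of the puzzle remained open. First, a stability threshold does not determine an optimal learning rate. On noisy labels, diverging logits even imply a diverging loss. Second, for Adam their theory gives the threshold $n^{-1}$ for activations and $n^{-3/2}$ for logits, but their experiments show other exponents. GPT prefers roughly $n^{-1/2}$, and moves toward $n^{-1}$ when its Layernorm parameters are frozen. MLPs move from roughly $n^{-1/2}$ toward $n^{-1}$ as they get deeper. This raises the question:

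> *Which property of an architecture determines its optimal learning rate exponent under Adam, and how can the loss be small far beyond the fixed-time stability threshold?*

Our answer is a count. Suppose the logit contains $M$ unnormalized sums over the width, and that its scale is a product of $D$ trained tensors. Once weight decay has erased the initialization, each of these tensors has entries of size at most $O(\eta)$. The logits are then at most $O(n^M\eta^D)$, which suggests

$$\eta^*_n=\Theta\big(n^{-M/D}\big).$$

To prove this, one must show that training cannot keep the logits small at larger learning rates, and that it succeeds at this one. Our contributions are:

**(a) Logit divergence is transient.** At $\eta\asymp n^{-M/D}$, the logits are bounded after $O(\log n)$ steps. At smaller orders they vanish (Proposition 1).

**(b) Trainable gains halve the exponent.** In deep normalized networks, we prove matching bounds on the optimal AdamW learning rate, and near-Bayes risk at that scale (Theorem 2 and Corollary 3).

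**(c) Depth produces fractional exponents.** In MLPs trained by sign descent, the logit scale is exactly $n^L\eta^{L+1}$. This forces the exponents $1/2,2/3,3/4,\dots$ (Theorem 4).

**(d) The optimal global learning rate reproduces $\mu$P.** At these exponents, a function-preserving rescaling turns the global learning rate of the decayed tensors into the layerwise rates of the Maximal Update Parameterization (Section 6).

To our knowledge, these are the first proofs of loss-optimal learning rate exponents for deep nonlinear networks in SP. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Background: Standard parameterization beyond fixed training time

**Data and loss.** Inputs $\xi$ lie in a finite set $\mathcal X\subset\mathbb R^d\setminus\{0\}$, and labels $y$ lie in $\{0,1\}$. Every pair $(\xi,y)$ has probability $P(\xi,y)\ge\pi>0$. The cross-entropy risk of a logit function $f$ is
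$$\mathcal L(f)=\mathbb E\big[\log(1+e^{f(\xi)})-yf(\xi)\big].$$
Its minimizer is $f^*$, and we assume $\mathcal L^*:=\mathcal L(f^*)<\log2$. We write $\|\cdot\|_\infty$ for the largest absolute entry, also for matrices, and $\|h\|_{RMS}=\|h\|_2/\sqrt n$. Then
$$\pi\|f\|_\infty\le\mathcal L(f),\qquad |\mathcal L(f)-\log 2|\le\|f\|_\infty.\tag{1}$$

**Optimizer.** Each step draws $B$ independent samples. A tensor $\theta$ with minibatch gradient $G_t$ is updated entrywise, starting from $m_{-1}=v_{-1}=0$, by
$$m_t=\beta_1m_{t-1}+(1-\beta_1)G_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)G_t^2,$$
$$u_t=\frac{m_t}{\sqrt{v_t}+\epsilon},\qquad \theta_{t+1}=\theta_t-\zeta_t\,(\eta u_t+\rho\,\theta_t).$$
We take $0<\beta_1\le\beta_2<1$, $\epsilon=n^{-2}$ and $\eta\le1$. *Sign descent* is the case $\beta_1=\beta_2=\epsilon=0$, where $u_t=\operatorname{sgn}G_t$ and $\operatorname{sgn}0=0$.

The masks $\zeta_t\in\{0,1\}$ are drawn independently for each tensor and step, with $\Pr(\zeta_t=0)=q\le1/2$. For $q=0$ this is AdamW (Loshchilov and Hutter, 2019) without bias correction. For $q>0$ it is tensorwise update masking, which Joo et al. (2026) use for language model training.

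Unless stated otherwise, the decay per step $\rho\in(0,1/2]$ does not depend on width. This is the usual prescription for scaling AdamW (Yang and Littwin, 2023; Wang and Aitchison, 2024).

**Normalized networks.** Let $N(h)=h/\sqrt{\|h\|_{RMS}^2+\epsilon_N}$ for a constant $\epsilon_N>0$. For $l=1,\dots,L$, define
$$h^0=\mathrm{ReLU}\big(W^0(\xi,1)\big),\qquad h^l=h^{l-1}+\phi\big(W^l(g^l\odot N(h^{l-1}))\big),$$
$$x=N(h^L),\qquad f=\langle w,g\odot x\rangle.$$
The activation $\phi$ is $C^2$ with bounded first and second derivatives, $|\phi|\le1$ and $\phi(0)=0$. An example is $\tanh$.

The gains $g^l$ and $g$ start at $1$. They are either all trained and decayed, giving $(M,D)=(1,2)$, or all frozen, giving $(M,D)=(1,1)$. The input layer $W^0$ is exempt from weight decay, like the embedding in OLMo 2 (OLMo Team, 2024).

**MLPs.** Let $h^1=W^1\xi$, $x^l=\phi(h^l)$, $h^{l+1}=W^{l+1}x^l$ and $f=h^{L+1}\in\mathbb R$, where $\phi(z)=\max(z,az)$ and $a\in(0,1]$. All trained layers are decayed. Here $(M,D)=(L,L+1)$, or $(L,L)$ if the input layer is frozen.

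In both architectures, the hidden width is $n$, and weights start as independent Gaussians with variance $2/\texttt{fan\_in}$.

**Horizon and objective.** We train for $T=T_n\ge C_0\log n$ steps. The constant $C_0$ is sufficiently large in terms of the data, the depth and the fixed hyperparameters.

If $W^0$ is trained in a normalized network, we also assume $T\le n^{1/4}$ and $\eta\le1/T$. For polylogarithmic $T$, this includes every scaling $\eta=n^{-\alpha}$ with $\alpha>0$. In all other cases $T$ has no upper limit.

With $I=\{t\in\mathbb N:T/2\le t\le T\}$, the objective is
$$\overline{\mathcal L}_n(\eta)=\frac1{|I|}\sum_{t\in I}\mathbb E\,\mathcal L(f_t).$$
A sequence $\eta_n$ is *useful* if $\limsup_n\overline{\mathcal L}_n(\eta_n)<\log2$. If a useful sequence exists, every loss-minimizing sequence is useful.

**Effective updates.** Following Haas et al. (2025), we also measure the direct effect of a tensor's step on its output. For the head of a normalized network, this is
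$$E_t=\eta\max_\xi|\langle u^w_t,g_t\odot x_t(\xi)\rangle|+\eta\max_\xi|\langle u^g_t,w_t\odot x_t(\xi)\rangle|.$$
The second term is omitted for frozen gains. We write $\overline E_n(\eta)$ for the average of $\mathbb E E_t$ over $I$.

Positive constants $c,C$ may change from line to line and never depend on $n$ or $T$.

## 3 Logit divergence under large learning rates is transient

**Proposition 1 (Logit scale after forgetting).** For either architecture, either optimizer and any $q\in[0,1/2]$, all $t\ge C\log n$ satisfy
$$\mathbb E\|f_t\|_\infty\le C\,n^M\eta^D+1/n.$$

Whatever happens in the first steps, the logits at $\eta\asymp n^{-M/D}$ are therefore bounded after logarithmic time. A limit that sends $n\to\infty$ at fixed $t$ sees only the transient.

By (1), the proposition also shows that every useful sequence is $\Omega(n^{-M/D})$. With trained gains, the fixed-time prescription $\eta\asymp1/n$ ends at the trivial loss $\log2$.

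## 4 Trainable gains move the optimal exponent from 1 to 1/2

**Theorem 2 (Normalized networks).** Fix any depth $L$.

**(a) Larger learning rates fail.** There is a constant $B_0$ such that for all $B\ge B_0$,
$$\overline E_n(\eta)\ge B^{-C}\,n\eta^D-o(1).$$
If $q>0$, then also
$$\overline{\mathcal L}_n(\eta)\ge B^{-C}\,n\eta^D-o(1).$$
Both bounds are uniform in $\eta$, in $B$ and in $\rho\in[0,1/2]$. In particular, they hold without weight decay.

**(b) The critical scale reaches the Bayes risk.** Let $\beta_1=\beta_2$ and $q>0$. There is a $\lambda_0$ with the following property. For every $\lambda\ge\lambda_0$, every $\delta_0>0$ and every sufficiently small $\rho$, the choices $B=\lceil\rho^{-2}\rceil$ and $\eta_n=\rho\,(\lambda/n)^{1/D}$ give
$$\limsup_{n\to\infty}\overline{\mathcal L}_n(\eta_n)\le\mathcal L^*+\delta_0.$$

**(c) Unmodified AdamW learns at the same scale.** Let $q=0$ and $\beta_2\le(1-\rho)^4$. There are $\gamma,C>0$ such that, whenever $B\ge C\log T$, the sequence $\eta_n=\gamma n^{-1/D}$ is useful and has $\overline E_n=O(1)$.

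Combining the theorem with Proposition 1 gives the exponents.

**Corollary 3 (Optimal exponents).** With $\rho$ and $B$ as in (b), for some $\delta_0<\log2-\mathcal L^*$, every loss-minimizing sequence satisfies
$$\eta_n^*=\Theta(n^{-1/2})\ \text{ with trained gains},\qquad \eta_n^*=\Theta(n^{-1})\ \text{ with frozen gains}.$$
For unmodified AdamW as in (c), with $B=n^{o(1)}$, every loss-minimizing sequence is $\Omega(n^{-1/D})$. Every useful sequence with $\overline E_n=O(1)$ is $n^{-1/D+o(1)}$.

**Why the exponent stops at 1/2.** One readout step changes the logit by about $n\eta|g|$. Shrinking the gain could in principle compensate for any learning rate. However, if $w_j$ and $g_j$ both stay far below $\eta$, then Adam's denominators become small and the origin repels the pair. We make this precise through a Lyapunov exponent estimate (Lemma 8). The smallest sustainable logit step is thus of order $n\eta^2$.

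**Why training succeeds.** After forgetting, AdamW approximates a Frank–Wolfe method on a cube, where the loss is smooth uniformly in width. This alone gives only stationarity, and each head coordinate has a stationary point at $w_j=g_j=0$. We show that little time is spent there. We also show that bounded branches cannot erase the input features. Part (b) does not assume that the branches are small or remain near initialization.

**The role of masking.** Simultaneous updates can cancel. Under sign descent with a gradient that favors a positive product, the pair $(w_j,g_j)=(z,-z)$ with $z=\eta/(2-\rho)$ flips sign at every step and leaves $w_jg_j$ unchanged. Occasional masking exposes such cancellations in (a), and lets the pair escape in (b).

## 5 In MLPs, the optimal exponent is L/(L+1)

**Theorem 4 (MLPs).** Train an MLP with $L\ge1$ hidden layers by sign descent, with fixed $B$ and $q>0$.

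**(a) Exact logit scale.** For all $t\ge C\log n$,
$$c\,n^L\eta^D\le\mathbb E\|f_t\|_\infty\le C\,n^L\eta^D+1/n.$$
The lower bound holds for every $t\ge L+1$, uniformly in $\rho\in[0,1/2]$.

**(b) A single possible exponent.** On every data distribution of Section 2, every useful sequence is $\Theta(n^{-L/(L+1)})$. If the input layer is frozen, every useful sequence is $\Theta(n^{-1})$.

**(c) Learning at this exponent.** Train all layers. Let the inputs be one-hot vectors with a fixed marginal distribution. Let the label be an arbitrary function of the input, flipped with probability $\varrho$. For every $\delta>0$ there are $\gamma,\varrho_0>0$ such that $0<\varrho\le\varrho_0$ implies
$$\limsup_{n\to\infty}\overline{\mathcal L}_n\big(\gamma n^{-L/(L+1)}\big)\le\delta.$$

Part (b) needs no structural assumption on the target. Whenever learning is possible at all, the architecture determines the optimal exponent.

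## 6 Consequences of forgetting the initialization

### 6.1 The optimal global learning rate reproduces $\mu$P

Multiplying a tensor by $s>0$ and dividing its gradient by $s$ maps an AdamW run to one with parameters $(s\eta,\epsilon/s)$ for that tensor. A function-preserving rescaling of the weights has exactly this effect.

In an MLP with $\eta=\gamma n^{-L/(L+1)}$, multiply $W^1$ by $n^{L/(L+1)}$ and every other layer by $n^{-1/(L+1)}$. The function is unchanged. The learning rates become $\gamma$ for the input layer and $\gamma/n$ elsewhere, which are the $\mu$P rates for Adam.

In a normalized network with $\eta=\gamma n^{-1/2}$, multiply each gain by $\sqrt n$ and divide the following weights by $\sqrt n$. Gains then have learning rate $\gamma$, while hidden and readout weights have learning rate $\gamma/n$. These are again the $\mu$P rates. Only the undecayed input layer is left out.

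For the decayed tensors, the difference from $\mu$P thus lies in $\epsilon$ and in an initial condition that decays exponentially.

### 6.2 Comparison with measured exponents

The table compares $M/D$ with the Adam experiments of Haas et al. (2025), who report approximate transfer under $\eta\propto n^{-\alpha}$ for $\alpha\in\{0,1/2,1\}$.

| Architecture | $M/D$ | Reported $\alpha$ |
|---|---|---|
| GPT, trainable Layernorm | $1/2$ | about $1/2$ |
| GPT, frozen Layernorm | $1$ | toward $1$ |
| 2-layer MLP | $1/2$ | about $1/2$ |
| 3-layer MLP | $2/3$ | about $1/2$ |
| 6- to 10-layer MLP | $5/6$ to $9/10$ | about $1$ |
| 3-layer MLP, frozen input layer | $1$ | about $1$ |

These experiments lie outside our hypotheses, so the agreement is only suggestive. The GPT runs use attention, a schedule and a fixed weight decay coefficient. The MLP runs use no weight decay and measure accuracy. Their random feature runs with Adam show about $1/2$, although $M/D=1$.

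## 7 Discussion and future work

We have shown that optimal exponents in SP can be determined without solving the infinite-width dynamics. After logarithmically many steps, they depend on how many trained tensors share each sum over the width.

**Removing the masks.** For $q=0$ and $\eta\gg n^{-1/D}$ at fixed batch size, we prove divergence of the effective updates, but not of the loss. Our MLP lower bound requires masking and sign descent, and its constant is exponentially small in $B$. It does not cover ReLU, where dead neurons could reduce the effective width.

**Other weight decay rules.** Our upper limits on $\eta$ hold for any decay in $[0,1/2]$. The lower limits use fixed $\rho$, applied also to trained gains. We make no claim about the optimum when $\rho$ is retuned at each width, or when gains are trained without decay.

**Transformers.** We treat binary labels, finitely many inputs and bounded residual branches. Unbounded branches could concentrate the final features on few coordinates, which would change the count $M$. Deciding whether this happens is a main obstacle to extending the results to Transformers.

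## Appendix A: Detailed related work

**Width scaling and transfer.** Yang and Hu (2021) and Yang and Littwin (2023) classify parameterizations at fixed training time. The rescaling in Section 6.1 combines their parameterization symmetry with homogeneity. Hayou (2025) proves convergence of the optimal learning rate for linear networks in $\mu$P, and shows that the one-step optimum tends to zero in SP. Ghosh et al. (2025), Sakai and Imaizumi (2026) and Wen et al. (2026) study how fast hyperparameters transfer, the last two also at growing horizons. Our question is which exponent a global AdamW learning rate must have in SP.

**Weight decay and gains.** Wang and Aitchison (2024), Kosson et al. (2025) and Fan et al. (2025) emphasize that weight decay sets the scale of trained weights. Velikanov et al. (2026) observe that learnable multipliers adapt to width. Everett et al. (2024) measure exponents across parameterizations. Kalra and Barkeshli (2026) trace most of the advantage of $\mu$P over SP to the embedding learning rate.

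**Proof techniques.** The entrywise bound for AdamW and its Frank–Wolfe interpretation are due to Xie and Li (2024). Gibson and Reisinger (2026) use such bounds for scaling limits. The Frank–Wolfe gap is classical (Jaggi, 2013). Lemma 6 resembles momentum estimates in convergence proofs for Adam (Défossez et al., 2022). The intuition behind Lemma 8 is related to the adaptive edge of stability (Cohen et al., 2022).

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Put
$$U=\sqrt{\frac{1-\beta_1}{1-\beta_2}},\qquad R=\frac\eta\rho,\qquad\lambda=n^MR^D.$$
Since $\beta_1\le\beta_2$, Jensen's inequality gives $|m_t|\le U\sqrt{v_t}$, so $|u_t|\le U$. For a decayed tensor, let $\Pi_t=\prod_{s<t}(1-\rho\zeta_s)$. Induction gives
$$\|\theta_t-\Pi_t\theta_0\|_\infty\le UR(1-\Pi_t),\qquad \mathbb E\Pi_t\le e^{-\rho t/2}.\tag{2}$$

In a normalized network, $\|x\|_1\le n$, so $|f|\le n\|w\|_\infty\|g\|_\infty$. In an MLP, $|f|\le\|\xi\|_1n^L\prod_l\|W^l\|_\infty$.

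Insert $\|\theta_t\|_\infty\le UR+\Pi_t\|\theta_0\|_\infty$ and expand the product. Every term except the first contains a factor $\Pi_t$, which is independent of the initialization. The remaining factors have expectation polynomial in $n$. Hence, for $t\ge C\log n$,
$$\|f_t\|_\infty\le C\lambda+Z_t,\qquad Z_t\ge0,\quad\mathbb EZ_t\le1/n.\tag{3}$$
For an MLP with frozen input layer, use $|f|\le n^{L-1}\|x^1\|_1\prod_{l\ge2}\|W^l\|_\infty$ and $\mathbb E\|x^1\|_1\le Cn$ to obtain the bound in expectation. ∎

By (1) and (3), when $\lambda$ is bounded, events of probability $o(1)$ contribute $o(1)$ to the expected loss. We use this below without further comment.

### B.2 Auxiliary results for normalized networks

Let $\mathcal F_t$ be the history before batch $t$ is drawn. View $x_j=(x_j(\xi))_\xi$ and $r_t=\nabla\mathcal L(f_t)$ as vectors in $\mathbb R^{\mathcal X}$, and note that $\|r_t\|_1\le1$. Define
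$$\chi_{t,j}=\langle r_t,x_{t,j}\rangle,\qquad \hat\chi_{t,j}=\frac1B\sum_{b=1}^B\big(\sigma(f_t(\xi_b))-y_b\big)x_{t,j}(\xi_b),$$
where $\sigma$ is the logistic function. The minibatch gradients of $w_j$ and $g_j$ are $\hat\chi_{t,j}g_j$ and $\hat\chi_{t,j}w_j$.

Let $\nu_t$ be the $\ell_1$ distance between $P$ and the empirical distribution of batch $t$. Then $\mathbb E\nu_t\le CB^{-1/2}$.

When $j$ is fixed, we drop it from the notation. We then write $m,v$ for the moments of $w_j$, and $m',v'$ for those of $g_j$.

**Lemma 5 (Bounded branches cannot erase the input).** On an event $\mathcal E_n$ of probability $1-o(1)$, there is a set $J\subset[n]$ with $|J|\ge cn$ such that the following hold for all $t\le T+1$. Both $\mathcal E_n$ and $J$ depend only on $W^0_0$.

1. $\|h_t^l(\xi)\|_{RMS}\le C$ for all $l$ and $\xi$.
2. $c\le\max_\xi|x_{t,j}(\xi)|\le X$ for $j\in J$, where $X$ is a constant.
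3. $\frac1n\sum_{j\in J}|\langle r,x_{t,j}\rangle|\ge c_0\|r\|_1$ for all $r\in\mathbb R^{\mathcal X}$.
4. If $B\ge B_0$, $j\in J$ and $z$ is $\mathcal F_t$-measurable, then $\Pr(|\hat\chi_{t,j}-z|\le c/B\mid\mathcal F_t)\le1/32$.

The constants do not depend on $\eta$, $\rho$ or $B$.

*Proof.* The input layer is frozen or moves by at most $2U$ per entry, and $|\phi|\le1$. Hence $\|h_t^l(\xi)-h_0^0(\xi)\|_\infty\le b_0$ for a constant $b_0$. The law of large numbers gives (1). In particular, the denominators in $N$ are bounded above and below.

The functions $a\mapsto\mathrm{ReLU}(\langle a,(\xi,1)\rangle)$, for $\xi\in\mathcal X$, are linearly independent, because their kinks lie on distinct hyperplanes. We can therefore choose $a_1,\dots,a_{|\mathcal X|}$ such that the matrix $\Phi_{k\xi}=\mathrm{ReLU}(\langle a_k,(\xi,1)\rangle)$ is invertible. Scale these vectors so that every row of $\Phi$ has an entry at least $b_0+2$, and $\|\Phi r\|_\infty\ge(b_0+2)\|r\|_1$ for all $r$.

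Let $J_k$ contain the indices $j$ with $\max_\xi|h^0_{0,j}(\xi)-\Phi_{k\xi}|\le1$, and let $J=\bigcup_kJ_k$. With probability $1-o(1)$, every $J_k$ has at least $cn$ elements. For $j\in J_k$, the vector $h^L_{t,j}$ stays within $b_0+1$ of row $k$ of $\Phi$. This gives (2). Moreover, for each $r$ there is a $k$ with $|\langle r,h^L_{t,j}\rangle|\ge\|r\|_1$ on all of $J_k$. Absorbing the denominators of $N$ into $r$ gives (3).

For (4), let $Q(Y,s)=\sup_z\Pr(z\le Y\le z+s)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $Y_b$ and an absolute constant $C$,
$$Q\Big(\sum_bY_b,s\Big)\le C\Big(\sum_b\big(1-Q(Y_b,s)\big)\Big)^{-1/2}.$$
Given $\mathcal F_t$, item (2) shows that each summand of $\hat\chi_{t,j}$ takes two values at distance at least $c/B$, each with probability at least $\pi$. Thus $Q(\hat\chi_{t,j},c/(2B))\le C(B\pi)^{-1/2}$. ∎

**Lemma 6 (Adam's steps control its second moments).** There are $\omega<1$ and $C$, depending only on $\beta_1$ and $\beta_2$, such that every tensor with $n$ entries satisfies
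$$\sum_j\sqrt{v_{t,j}}\le n\epsilon+C\sum_{s\le t}\omega^{t-s}\,|\langle G_s,u_s\rangle|.$$

*Proof.* For one coordinate, let $d_t=\sqrt{v_t}+\epsilon$, so that $d_t\ge\sqrt{\beta_2}\,d_{t-1}$. Put $P_t=m_t^2/d_t$ and $b=\beta_1\beta_2^{-1/4}<1$. Then
$$(1-\beta_1)G_tu_t=P_t-\frac{\beta_1m_{t-1}m_t}{d_t}\ge P_t-b\sqrt{P_{t-1}P_t}\ge\Big(1-\frac b2\Big)P_t-\frac b2P_{t-1}.$$
Since $G_t^2\le C(m_t^2+m_{t-1}^2)$, we also have
$$\frac{v_t}{d_t}\le\sqrt{\beta_2}\,\frac{v_{t-1}}{d_{t-1}}+C(P_t+P_{t-1}).$$
Sum both recursions over coordinates and iterate them. Their contraction factors are $b/(2-b)<1$ and $\sqrt{\beta_2}<1$. Finally, use $v_t/d_t\ge\sqrt{v_t}-\epsilon$. ∎

**Lemma 7 (Gradients of one sign).** Let $\beta_2\le(1-\rho)^4$ and $\Lambda\ge1$. Suppose one coordinate satisfies $\epsilon\le\Lambda G_t$, $\sqrt{v_{s_0-1}}\le YG_{s_0}$, and
$$0<G_s\le\Lambda(1-\rho)^{-(t-s)}G_t\qquad(s_0\le s\le t).$$
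If $t-s_0\ge C\log(2+Y\Lambda)$, then $u_t\ge(1-\beta_1)/(6\Lambda)$. Here $C$ depends only on $\beta_1$ and $\beta_2$.

*Proof.* Times before $s_0$ contribute at most $U\beta_2^{(t-s_0)/4}Y\Lambda G_t$ to $|m_t|$ and to $\sqrt{v_t}$. This is at most $(1-\beta_1)G_t/2$ for a suitable $C$. The remaining times contribute at least $(1-\beta_1)G_t$ to $m_t$, and at most $2\Lambda^2G_t^2$ to $v_t$. ∎

We use this lemma together with the following observation. While $\hat\chi_t<0$, the cone
$$\mathcal C=\{w>0,\ g>0,\ m\le0,\ m'\le0\}$$
is invariant under all masks. Inside it, $w$ and $g$ shrink by at most a factor $1-\rho$ per step.

**Lemma 8 (A gain and its weight cannot hide at the origin).** Let the gains be trained, $B\ge B_0$ and $\rho\in[0,1/2]$. Condition on a value of $W_0^0$ in $\mathcal E_n$ and fix $j\in J$. Define
$$\kappa_t=\frac{\eta}{\sqrt{v_t}+\epsilon},\qquad\kappa'_t=\frac{\eta}{\sqrt{v'_t}+\epsilon},\qquad K_t=\sqrt{\kappa_t\kappa'_t}.$$
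Then $\sum_{t=0}^T\mathbb E\log(1+K_t)\le CT\log B$, with $C$ independent of $\eta$, $\rho$ and $B$.

*Proof.* We show that a large $K_t$ forces the state to grow on average, although the state grows at most linearly in time.

Let $p_t=|g_t|+|m_{t-1}|$ and $p_t'=|w_t|+|m'_{t-1}|$. Measure the state $z_t=(w_t,g_t,m_{t-1},m'_{t-1})$ by
$$\|z_t\|_s=\sqrt{\kappa_s}\,p_t+\sqrt{\kappa'_s}\,p'_t.$$

*Cancellation is unlikely.* Recall that $m_t=\beta_1m_{t-1}+(1-\beta_1)\hat\chi_tg_t$ and $|\hat\chi_t|\le X$. If $\beta_1|m_{t-1}|\ge2X|g_t|$, then $|m_t|\ge cp_t$. Otherwise $|g_t|\ge cp_t$, and Lemma 5(4) gives $|m_t|\ge cp_t/B$ with conditional probability at least $31/32$. The same argument applies to $m'_t$. With $b=c/B\le1$, the event
$$\mathcal G_t=\{|m_t|\ge bp_t,\ |m'_t|\ge bp'_t\}$$
therefore has conditional probability at least $15/16$.

*One-step growth.* On $\mathcal G_t$, we have $p_{t+1}\ge bp_t$ and $p'_{t+1}\ge bp'_t$. Hence $\|z_{t+1}\|_t\ge b\|z_t\|_t$.

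If, in addition, neither head tensor is masked, then
$$p'_{t+1}\ge b\kappa_tp_t-p_t',\qquad p_{t+1}\ge b\kappa'_tp'_t-p_t.$$
Thus $\|z_{t+1}\|_t\ge(bK_t-1)\|z_t\|_t$. Together, the two bounds give $\|z_{t+1}\|_t\ge cb^2(1+K_t)\|z_t\|_t$.

In every case, solving the update backward gives
$$|w_t|\le2(|w_{t+1}|+\kappa_t|m_t|),\qquad |m_{t-1}|\le(|m_t|+X|g_t|)/\beta_1,$$
and the same with the two tensors exchanged. Hence $\|z_t\|_t\le C(1+K_t)\|z_{t+1}\|_t$. In particular, $z_t$ never vanishes.

Let $S_t=1$ if $\mathcal G_t$ holds and neither head tensor is masked. Let $S_t=-1$ if $\mathcal G_t$ fails, and $S_t=0$ otherwise. Then $\mathbb E[S_t\mid\mathcal F_t]\ge\frac14\cdot\frac{15}{16}-\frac1{16}\ge\frac18$, and
$$S_t\log(1+K_t)\le\log\|z_{t+1}\|_t-\log\|z_t\|_t+C\log B.$$

*Changing the norm.* Put $V_t=|\log(\kappa_t/\kappa_{t-1})|+|\log(\kappa'_t/\kappa'_{t-1})|$. Replacing $K_t$ by $K_{t-1}$, and $\|z_t\|_t$ by $\|z_t\|_{t-1}$, costs at most $V_t$ in total. Therefore
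$$S_t\log(1+K_{t-1})\le\log\|z_{t+1}\|_t-\log\|z_t\|_{t-1}+C\log B+V_t.\tag{4}$$

Sum (4) over $0\le t\le T+1$. Throughout this time, $p,p',\sqrt v$ and $\sqrt{v'}$ are at most $Y:=CT(1+|w_0|)$. We have $p_0=1$, and both $\kappa_t$ and $\kappa_t'$ are at most their common initial value $\eta/\epsilon$. The telescoping term is therefore at most $\log(2Y)$.

Each of $\log\kappa_t$ and $\log\kappa'_t$ increases by at most $\frac12\log(1/\beta_2)$ per step. Its net decrease is at most $\log(1+Y/\epsilon)$. Hence $\sum_tV_t\le CT+2\log(1+n^2Y)$.

Take expectations, using that $K_{t-1}$ is $\mathcal F_t$-measurable and $T\ge\log n$. ∎

### B.3 Proof of Theorem 2(a)

Since $|\sigma(f)-y|\le1$, each head tensor satisfies $\eta|\langle G_s,u_s\rangle|\le E_s$. Lemma 6 gives
$$\eta\sum_j\big(\sqrt{v_{t,j}}+\sqrt{v'_{t,j}}\big)\le C\sum_{s\le t}\omega^{t-s}E_s+2/n,\tag{5}$$
where $v'$ is omitted for frozen gains. Take expectations and average over $3T/4\le t<T$.

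For frozen gains and $j\in J$, we have $\sqrt{v_{t,j}}\ge\sqrt{1-\beta_2}\,|\hat\chi_{t,j}|$. By Lemma 5(4), the left side of (5) averages to at least $cn\eta/B$.

For trained gains, $\sqrt{v_t}+\sqrt{v'_t}+2\epsilon\ge2\eta/K_t$. By Lemma 8 and Jensen's inequality, the average of $\mathbb E[1/K_t]$ is at least $B^{-C}$ for each $j\in J$. The left side of (5) then averages to at least $B^{-C}n\eta^2-2/n$.

On the right side of (5), we have $\mathbb EE_s\le CnT$. The terms with $s<T/2$ contribute at most $CnT\omega^{T/4}=o(1)$. This proves the bound on $\overline E_n$, using only the times $T/2\le s<T$.

Now let $q>0$. With probability at least $q^{2L+3}$, independently of the past and of the batch, step $s$ updates only $w$. On this event,
$$f_{s+1}=(1-\rho)f_s-\eta\langle u^w_s,g_s\odot x_s\rangle.$$
The analogous identity holds when only $g$ is updated. Hence $\mathbb EE_s\le C(\mathbb E\|f_s\|_\infty+\mathbb E\|f_{s+1}\|_\infty)$, and (1) gives the bound on the loss. ∎

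### B.4 Proof of Theorem 2(b)

Write $\beta=\beta_1=\beta_2$, so that $U=1$. Set $\lambda_0=\|f^*\|_\infty/c_0$. In this proof, constants may depend on $\lambda$ but not on $\rho$. The notation $o(1)$ refers to $n\to\infty$ at fixed $\rho$.

**Step 1: Rescaling.** Let $\bar\theta=\theta/R$ collect the decayed tensors, and put $\bar g=\bar g^l=1$ for frozen gains. The preactivations and logits become
$$\frac\lambda n\bar W^l\big(\bar g^l\odot N(h^{l-1})\big),\qquad f=\frac\lambda n\langle\bar w,\bar g\odot x\rangle.$$
The update becomes $\bar\theta_{t+1}=\bar\theta_t-\rho\zeta_t(u_t+\bar\theta_t)$, with $\epsilon$ replaced by $R\epsilon$.

Let $t_0=\lfloor T/4\rfloor$. Let $\mathcal A$ be the event that $\mathcal E_n$ holds, that all initial entries are at most $n$ in absolute value, and that $\|\bar\theta_{t_0}\|_\infty\le1+1/n$. By (2), it has probability $1-o(1)$, and the last bound persists after $t_0$. Write $\operatorname{Av}[Y]$ for the average of $\mathbb E[1_{\mathcal A}Y_t]$ over $t\in I$.

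On $\mathcal A$, all gradients are polynomially bounded in $n$. For large $C_0$, times before $t_0$ therefore make a negligible contribution to the moments at times in $I$.

Consider $f(\xi)$ as a function of $(\bar\theta,h^0)$ on the convex set $\|\bar\theta\|_\infty\le2$, $\|h^0\|_{RMS}\le C$. Its first two derivatives are bounded by $C$ as multilinear forms in $\|\cdot\|_\infty$. This follows from the chain rule and three facts:

- $\|\frac1n\bar W(\bar g\odot h)\|_\infty\le\|\bar W\|_\infty\|\bar g\|_\infty\|h\|_{RMS}$.
- The scalar $(\|h\|^2_{RMS}+\epsilon_N)^{-1/2}$ has bounded derivatives in the RMS norm.
- $\phi$ acts entrywise and has bounded derivatives.

**Step 2: The Frank–Wolfe gap is small.** Let $\Gamma_t$ and $\hat\Gamma_t$ be the population and minibatch gradients in $\bar\theta$. For $s,t\ge t_0$ and large $n$, Step 1 gives
$$\|\Gamma_t\|_1\le C,\qquad\|\Gamma_t-\Gamma_s\|_1\le C\rho|t-s|,\qquad\|\hat\Gamma_t-\Gamma_t\|_1\le C\nu_t.$$

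Entrywise, put $e_t=\sum_{k\ge0}\beta^{k/2}|\hat\Gamma_{t-k}-\Gamma_t|$, with $\hat\Gamma_s=0$ for $s<0$. By the triangle inequality, the rescaled moments satisfy $|m_t-\Gamma_t|\le e_t$ and $|\sqrt{v_t}-|\Gamma_t||\le e_t$. It follows that
$$\Gamma_tu_t\ge|\Gamma_t|-2e_t-R\epsilon.$$
Indeed, if $|\Gamma_t|\le e_t$, use $|u_t|\le1$. Otherwise use $\Gamma_tu_t\ge|\Gamma_t|(|\Gamma_t|-e_t)/(|\Gamma_t|+e_t+R\epsilon)$.

Since $B^{-1/2}\le\rho$, we have $\operatorname{Av}\|e\|_1\le C\rho+o(1)$. There are $O(n^2)$ entries, so the terms $R\epsilon$ sum to $o(1)$.

The input layer moves $h^0$ by $O(\eta)$ per step. Taylor expansion and averaging over the masks give
$$\mathbb E[\mathcal L(f_{t+1})\mid\mathcal F_t]\le\mathcal L(f_t)-\rho(1-q)\,\mathbb E[\langle\Gamma_t,u_t+\bar\theta_t\rangle\mid\mathcal F_t]+C\rho^2+C\eta.$$
The loss is bounded on $\mathcal A$ after $t_0$. Telescoping over $I$ yields
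$$\operatorname{Av}[\Delta]\le C\rho+o(1),\qquad \Delta_t:=\sum_i\big(|\Gamma_{t,i}|+\Gamma_{t,i}\bar\theta_{t,i}\big).\tag{6}$$
Each summand is at least $-|\Gamma_{t,i}|/n$. Every partial sum is therefore at most $\Delta_t+O(1/n)$.

**Step 3: From the gap to the excess risk.** By convexity, Lemma 5(3) and $\lambda\ge\lambda_0$,
$$\mathcal L(f)-\mathcal L^*\le\langle r,f\rangle+\|f^*\|_\infty\|r\|_1\le\frac\lambda n\sum_{j\in J}H_j+\frac\lambda n\sum_{j\notin J}\chi_j\bar w_j\bar g_j,$$
where $H_j=|\chi_j|+\chi_j\bar w_j\bar g_j$.

The entries of $\Gamma$ for $\bar w_j$ and $\bar g_j$ are $\frac\lambda n\chi_j\bar g_j$ and $\frac\lambda n\chi_j\bar w_j$. The term with $j\notin J$ is thus at most $\Delta+O(1/n)$. For frozen gains the same holds for the term with $j\in J$, and (6) completes the proof.

For trained gains, let $s_j=\max(|\bar w_j|,|\bar g_j|)$. Then
$$s_jH_j\le|\chi_j\bar g_j|+|\chi_j\bar w_j|+2\chi_j\bar w_j\bar g_j.$$
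To check this, suppose $s_j=|\bar g_j|$. The right side minus the left is then at least $|\chi_j\bar w_j|(1-|\bar g_j|)^2$. Summing gives $\frac\lambda n\sum_{j\in J}s_jH_j\le\Delta+O(1/n)$.

Fix $A\ge1$ and $\delta>0$. Call a time *stuck* for $j\in J$ if
$$\max(|w_j|,|g_j|)\le A\eta\quad\text{and}\quad|\chi_j|>\delta.$$
The first condition is equivalent to $s_j\le A\rho$. Let $F_t$ be the number of stuck coordinates divided by $n$. Since $-C/n\le H_j\le3|\chi_j|\le3X$, we obtain
$$\operatorname{Av}[\mathcal L(f)-\mathcal L^*]\le C\big(\rho+A^{-1}+\delta+\operatorname{Av}[F]\big)+o(1).\tag{7}$$

**Step 4: Few times are stuck.** We return to the original units and fix $j\in J$. Constants in this step may depend on $A$ and $\delta$.

Cut $I$ into windows of length $\ell=\lceil\rho^{-1/2}\rceil$, and put $k=\lceil\rho^{-1/4}\rceil$. Discard the windows that contain a batch with $X\nu_t>\delta/4$. Their expected fraction is $O(\ell B^{-1/2})=O(\rho^{1/2})$.

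By Step 1 and Lemma 5(2), $\chi_t$ moves by $O(\rho)$ per step. In a remaining window that contains a stuck time, $\hat\chi_t$ therefore has constant sign and $\delta/2\le|\hat\chi_t|\le X$. After replacing $w$ by $-w$ if necessary, assume $\hat\chi_t<0$.

Call $t$ a *record* if $v_t\ge\max(\sqrt\beta\,v_{t-1},\epsilon^2)$, or if the same holds for $v'$.

*Most stuck times are soon followed by a record.* After $t_0$, each weight moves by at most $3\eta$ per step. At a stuck time $t$, this gives $v_{t-1},v'_{t-1}\le C\eta^2$.

If $[t,t+k)$ contains no record, then both second moments fall to at most $\max(C\beta^{k/2}\eta^2,\epsilon^2)$. For small $\rho$ and large $n$, this implies $\log K_{t+k-1}\ge ck$. By Lemma 8, the expected fraction of such stuck times is $O(k^{-1}\log B)+o(1)$.

Otherwise, let $s$ be the first record at or after $t$, and suppose it lies in the same window. Before $s$, both second moments remain at most $C\eta^2$. Since $|\hat\chi|\ge\delta/2$, this also bounds the weights. For a constant $A'$, we get
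$$|w_s|,\ |g_s|,\ \sqrt{v_{s-1}},\ \sqrt{v'_{s-1}}\le A'\eta.\tag{8}$$
Call any record that satisfies (8) an *attempt*.

*An attempt can succeed in boundedly many steps.* By symmetry, suppose the record condition at $s$ holds for $v$. Then $(1-\beta)\hat\chi_s^2g_s^2\ge(1-\sqrt\beta)v_s$, so $|g_s|\ge c\max(\sqrt{v_{s-1}},\epsilon)$. After flipping the signs of both weights if necessary, assume $g_s>0$.

Consider the mask pattern that freezes $g$ and updates $w$ for $k_0$ steps, starting with step $s$. Apply Lemma 7 to the gradients $-\hat\chi_tg_s$. After a bounded number of steps, $-u^w_t\ge c$. For small $\rho$, after a further bounded number of steps $w$ reaches $2A\eta$ and stays above this level. At that point $|m'|\le C\eta$, so $m'$ becomes negative after boundedly many more steps.

For a constant $k_0$, the pattern thus leads into $\mathcal C$ with $w\ge2A\eta$. For the rest of the window, $w\ge(1-\rho)^\ell\,2A\eta>A\eta$, and no further time is stuck.

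*Counting.* In each window, select attempts greedily so that they are at least $k_0$ steps apart. Whether $s$ is an attempt is known before the masks of step $s$ are drawn. Each selected attempt is therefore followed by its pattern with conditional probability $p=(q(1-q))^{k_0}$. The expected number selected up to the first success is at most $1/p$.

Apart from the last $k$ steps of the window, each stuck time that is followed by a record within $k$ steps lies within $k+k_0$ steps of one of these attempts. Such times have expected fraction $O(k/\ell)$. Altogether,
$$\operatorname{Av}[F]\le C_{A,\delta}\,\rho^{1/4}\log(1/\rho)+o(1).$$
In (7), first choose $A$ large and $\delta$ small, and then $\rho$ small. ∎

### B.5 Proof of Theorem 2(c)

Take $\eta=\rho(\lambda/n)^{1/D}$ for a small constant $\lambda$, and use the rescaled variables of Appendix B.4. The bound $\overline E_n=O(1)$ follows from (2). We treat trained gains first.

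Let $r^0=\nabla\mathcal L(0)\ne0$, $x^0=N(h^0_0)$ and $\chi^0_j=\langle r^0,x^0_j\rangle$. The proof of Lemma 5(3) also applies to $x^0$, so $\frac1n\sum_j|\chi_j^0|\ge\mu:=c_0\|r^0\|_1$. For small $\delta>0$, define
$$S=\{j:\ |\chi^0_j|\ge\delta,\ \max_\xi|x_j^0(\xi)|\le1/\delta\}.$$
Since $\|x^0(\xi)\|_{RMS}\le1$, we have $\frac1n\sum_{j\notin S}|\chi_j^0|\le(1+|\mathcal X|)\delta$. On $\mathcal E_n$, we have $|\hat\chi_{t,j}|\le C_\delta$ for all $j\in S$ and all $t\le T$.

We choose the constants in the order $\delta,k,Z,\lambda$. Work on the event that $\mathcal E_n$ holds, that the initial entries of $W^1,\dots,W^L,w$ are at most $n^{-1/4}$ in absolute value, and that $\nu_t\le c\delta^2$ for all $t\le T$. For $B\ge C\log T$, Hoeffding's inequality shows that this event has probability $1-o(1)$.

**The gradient signs freeze before the gains are forgotten.** Let $t_1$ be the first time with $(1-\rho)^{t_1}\le ZR$. Then $t_1\le T/4$ for large $C_0$. For $t\ge t_1$, equation (2) bounds the rescaled gains by $Z+U$ and the other rescaled weights by $U+1$. Since $\phi(0)=0$ and the input layer moves by $o(1)$,
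$$\|h_t^L-h_0^0\|_\infty+\|f_t\|_\infty\le\iota:=CZ\lambda+o(1).$$
This implies $|x_{t,j}(\xi)-x^0_j(\xi)|\le C\iota(1+|x_j^0(\xi)|)$. For small $\lambda$, it follows that
$$\hat\chi_{t,j}/\chi_j^0\in[1/2,3/2]\qquad(j\in S,\ t_1\le t\le T).$$
Fix $j\in S$ and assume by symmetry that $\chi^0_j<0$.

**The pair enters the cone.** Take $Z=2U(1-\rho)^{-k-1}$. By (2), $g_t/(1-\rho)^t\in[1/2,3/2]$ for all $t\le t_1+k$. Since $\beta_2\le(1-\rho)^4$, this gives $\sqrt{v_{t_1-1}}\le C_\delta\,g_{t_1}$.

Apply Lemma 7 with $s_0=t_1$ and $\Lambda=16$. After a number of steps that does not depend on $Z$ or $\lambda$,
$$-u_t^w\ge c_*:=(1-\beta_1)/96.$$
After a further such number of steps, $\bar w_t\ge c_*/2$. Since $|m'_t|\le C_\delta R$ for $t\ge t_1$ and large $n$, the momentum $m'$ then becomes negative in boundedly many steps. Choose $k$ larger than the total. The pair is then in $\mathcal C$ at time $t_2=t_1+k$, and it stays there until $T$.

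**Both factors stay of order $R$.** Apply Lemma 7 to each of $w$ and $g$, with $s_0=t_2$. Its growth hypothesis holds in $\mathcal C$. Its condition on $\epsilon$ holds by induction: both weights are at least $cR\gg\epsilon$ during the bounded waiting time, and afterwards the lemma gives $-u^w_t,-u^g_t\ge c_*$, which preserves such a bound. Hence $\bar w_t,\bar g_t\ge c_*/2$ for all $t\in I$.

For $t\in I$, all rescaled entries are at most $U+1$. Since $\mathcal L(f)\le\log2+\langle r^0,f\rangle+\|f\|_\infty^2/8$,
$$\mathcal L(f_t)\le\log2+\lambda\big(-c_*^2\mu/4+C\delta+C\iota\big)+C\lambda^2.$$
This is below $\log2$ by a constant when $\delta$, and then $\lambda$, are small.

For frozen gains, take $t_1=\lfloor T/4\rfloor$. The gradient signs freeze in the same way, one application of Lemma 7 gives $\bar w_t\ge c_*/2$ on $I$, and the last display still holds. ∎

### B.6 Proof of Theorem 4

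Let $b^l=\partial f/\partial h^l$. Almost surely, all entries of $h^l(\xi)$ and $b^l(\xi)$ are nonzero at all times. To see this, fix the masks, the past update signs and the current activation pattern. The current weights are then an invertible affine function of the Gaussian initialization. Each entry in question is a nonzero polynomial in these weights, and there are only countably many cases.

**Parts (a) and (b).** The upper bound is Proposition 1. For the lower bound, fix $\xi$. Suppose a batch consists of copies of $(\xi,1)$, and only $W^l$ is updated. Then $x^{l-1}(\xi)$ is unchanged, where $x^0=\xi$, and
$$h^l_{\rm new}=(1-\rho)h^l_{\rm old}+\eta\,\|x^{l-1}\|_1\operatorname{sgn}(b^l).$$
For $l\le L$, at least one of $h^l_{\rm old}$ and $h^l_{\rm new}$ has $\ell_1$ norm at least $\frac12\eta n\|x^{l-1}\|_1$. For $l=L+1$, the same holds without the factor $n$.

Use the last $D$ steps before time $t$ to visit the trained layers from bottom to top. At each step, require this batch, mask all other layers, and require the mask of $W^l$ that selects the larger of the two vectors. Each step has conditional probability at least $\pi^Bq^{L+1}$.

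Since $\|x^l\|_1\ge a\|h^l\|_1$, on this event
$$|f_t(\xi)|\ge(\eta/2)^{L+1}(an)^L\|\xi\|_1.$$
If the input layer is frozen, start at $l=2$ and use $\mathbb E\|x^1\|_1\ge cn$. This proves (a). Part (b) follows from (a) and (1).

**Part (c).** Let the inputs be $e_1,\dots,e_d$, and let $s^0_i\in\{\pm1\}$ encode the noiseless label of $e_i$. Call a batch *clean* if none of its labels is flipped. Call the network *coherent* if there are sign vectors $s^1,\dots,s^L$, with $s^{L+1}=1$, such that
$$s_i^lW^l_{ij}s_j^{l-1}>0\qquad\text{for all }l,i,j.$$
In a coherent network, $\operatorname{sgn}h^l(e_i)=s^0_is^l$ and $\operatorname{sgn}b^l=s^l$. All noiseless labels are then predicted correctly. A clean batch preserves coherence, and it shrinks each entry by at most a factor $1-\rho$.

We next give a fixed pattern of batches and masks that produces coherence from any state with $\|W^l\|_\infty\le2R$ for all $l$. Choose $k$ with $(1-\rho)^k\le1/6$.

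1. For $l=L+1,\dots,2$, update only $W^l$ for $k$ steps on clean copies of $e_1$. The layers above have already been treated, so $\operatorname{sgn}b^l=s^l$. Set $s^{l-1}=s_1^0\operatorname{sgn}x^{l-1}(e_1)$. Each step adds $\eta s^l(s^{l-1})^\top$, so at the end $s_i^lW^l_{ij}s_j^{l-1}\ge R/2$.
2. For each input in turn, update only $W^1$ for $k$ steps on clean copies of that input. The other columns only decay. At the end, $s_i^1W^1_{ij}s_j^0\ge(1-\rho)^{kd}R/2$.

This pattern has a probability bounded below uniformly in $n$ and in $\varrho\le1/2$. If it was completed within the last $k_1$ steps and all later batches were clean, then $s_i^0f(e_i)\ge c(k_1)\lambda$ for all $i$.

Now fix $t\in I$ and choose the constants in the following order.

1. Choose $k_1$ so that the pattern occurs within the last $k_1$ steps with probability at least $1-\delta$.
2. Choose $\lambda$ so that a margin of $c(k_1)\lambda$ gives loss at most $\delta$.
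3. Choose $k_2\ge k_1$, and then $\varrho_0\le\delta/(1+\lambda)$, so that the last $k_2$ steps contain the pattern and only clean batches with probability at least $1-\delta/(1+\lambda)$.

By (2), the bound $\|W^l\|_\infty\le2R$ holds throughout these steps with probability $1-o(1)$. On the event in item 3, the loss on noiseless labels is at most $\log2$, and it is at most $\delta$ if the event in item 1 also holds. By (3), the complement of the event in item 3 contributes $O(\delta)+o(1)$. Flipped test labels contribute $O(\varrho\lambda)=O(\delta)$.

Hence $\mathbb E\mathcal L(f_t)\le C\delta+o(1)$, uniformly in $t\in I$. Rescaling $\delta$ and setting $\gamma=\rho\lambda^{1/(L+1)}$ completes the proof. ∎
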